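# Spectral stability of gradient tracking over balanced directed networks: the worst-case stepsize limit is of order $\lambda/(\gamma n^{3/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large the stepsize can be in the gradient-tracking dynamics that Doostmohammadian, Aghasi, Charalambous, and Khan proposed for distributed support-vector-machines (SVM). The $n$ agents communicate over weight-balanced digraphs with weighted degrees below one and Laplacian spectral gap at least $\lambda\in(0,1)$. Their Hessians are positive definite and bounded by $\gamma$. We prove that, for large $n$, the largest stepsize guaranteeing spectral stability of the system matrix is $\Theta(\lambda/(\gamma n^{3/2}))$. The original bound is exponentially small in $n$. Sufficiency rests on a new resolvent inequality for Markov generators. With the standard initialization, it also gives convergence over fixed or sufficiently slowly switching networks. Necessity follows from an unstable SVM instance on a digraph that has the Laplacian spectrum of a complete graph.

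## I. Introduction

In distributed SVM (D-SVM), agents with private data learn a common classifier by exchanging parameters and gradient estimates. Doostmohammadian et al. [1] do this by continuous-time gradient tracking over weight-balanced digraphs (WB-digraphs). Their analysis centers on the spectrum of a system matrix $M$, frozen at each time instant. An eigenvalue perturbation bound certifies this spectrum for stepsizes below a threshold that is at most $4(\lambda/16)^{nm}/\max\{1,\gamma\}$, where $m$ is the number of parameters [1, Lemma 7]. The authors note that this is conservative.

A follow-up [2, Eq. (24)] states the size-independent range $\alpha<\lambda/\gamma$. Section VI shows that this range is not valid on general WB-digraphs. For undirected networks, the continuous-time method is analyzed in [3]. The standard discrete-time analyses [4], [5] use the second singular value $\sigma$ of the mixing matrix and allow stepsizes of order at most $(1-\sigma)^2/\gamma$. For lazy matrices, the conversion in [6, Lemma 6] turns this order into $(\lambda/n)^4/\gamma$. Exact worst-case rates are obtained in [7] by eigen-decomposition. That tool does not settle the present question, since a directed Laplacian can be far from normal.

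In this paper, we show that the threshold in [1, Lemma 7] can be raised to order $\lambda/(\gamma n^{3/2})$ and, for large $n$, no further. The order is sharp in $n$, $\lambda$, and $\gamma$ simultaneously, and does not depend on $m$. The unstable example uses a single weight matrix and curvatures that differ by a factor of four. For $\gamma\ge4$ it can be realized with separable SVM data. Our convergence result needs a dwell time, and we make no claim about arbitrarily fast switching.

The main tool concerns *approximate* eigenvectors of a Markov generator. Dmitriev and Dynkin [8] showed that a true eigenmode of an $n$-state generator can oscillate for only $O(n)$ periods; see [9] for refinements. We show that an approximate mode lasting many more than $\sqrt n$ periods forces a slow true eigenvalue.

Several ingredients are borrowed. The martingale estimate is in the spirit of Aldous and Shepp [10], and Lemma 2 is a version of a bound of Davies and Simon [11]. The convergence proof is the circle-criterion argument [12]. Our network adapts the lifts of Bilu and Linial [13] and is motivated by the poorly expanding matrices with large spectral gap of Mehta and Schulman [6].

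Section II collects graph preliminaries, and Section III formulates the problem. Section IV proves the resolvent inequality, which Section V applies to stability and convergence. Section VI constructs the matching example, and Section VII concludes.

## II. Preliminaries on Algebraic Graph Theory

For weights $w_{ij}\ge0$, $i\ne j$, define the Laplacian by $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$. This is the negative of the Laplacian in [1]. The digraph is *weight-balanced* if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. In that case $L\mathbf 1=L^\top\mathbf 1=0$, so $\mathbf 1^\perp\subset\mathbb C^n$ is invariant.

We say that $L$ has *gap at least* $\lambda>0$ if its eigenvalues on $\mathbf 1^\perp$ have real parts at least $\lambda$. This implies strong connectivity. We write $R_L(s)$ for the inverse of $s+L$ on $\mathbf 1^\perp$. Norms are Euclidean or spectral, and $n\ge2$.

**Lemma 1.** For a WB-digraph, $e^{-tL}$ is doubly stochastic for $t\ge0$, and
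$$2\operatorname{Re}v^*Lv=\sum_{i,j}w_{ij}|v_i-v_j|^2 .$$
If $\sum_jw_{ij}\le1$ for all $i$, then $\|I-L\|\le1$.

*Proof.* The off-diagonal entries of $-L$ are nonnegative, and its row and column sums vanish. The identity follows by expanding the squares and using balance. In the last case $I-L$ is doubly stochastic. ∎

**Lemma 2.** For a WB-digraph with gap at least $\lambda$ and real $\omega$, we have $\|R_L(\mathrm i\omega)\|\le\sqrt2\,n/\lambda$.

*Proof.* Write $G=R_L(\mathrm i\omega)$ in an orthonormal basis in which it is upper triangular. Then $|G_{jj}|\le1/\lambda$. Lemma 1 gives $G+G^*\succeq0$. Hence $|G_{jk}|^2\le4\operatorname{Re}G_{jj}\operatorname{Re}G_{kk}\le4/\lambda^2$ for $j<k$. The squared Frobenius norm is therefore at most $2n^2/\lambda^2$. ∎

## III. Problem Statement

The agents minimize $F(x)=\sum_if_i(x_i)$ subject to $x_1=\dots=x_n\in\mathbb R^m$. In D-SVM, $x_i=(\theta_i,\nu_i)$ and
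$$f_i(\theta,\nu)=\|\theta\|^2+C\sum_j\psi_\mu\big(1-l_j^i(\theta^\top\chi_j^i+\nu)\big),\qquad\psi_\mu(z)=\tfrac1\mu\log(1+e^{\mu z}),\tag{1}$$
where $\chi_j^i$ are the local features and $l_j^i=\pm1$ their labels.

Let $L_W$ and $L_A$ be the Laplacians of two weight matrices $W$ and $A$. Omitting Kronecker factors $I_m$, the dynamics of [1] are
$$\dot x=-L_Wx-\alpha y,\qquad\dot y=-L_Ay+\tfrac{d}{dt}\nabla F(x).\tag{2}$$
With $H=\operatorname{blockdiag}[H_i]$ and $H_i=\nabla^2f_i(x_i)$, the system matrix is
$$M=\begin{pmatrix}-L_W&-\alpha I\\-HL_W&-L_A-\alpha H\end{pmatrix}.$$

**Assumption 1.** The matrices $W$ and $A$ are weight-balanced with row sums less than one. Both Laplacians have gap at least $\lambda\in(0,1)$.

**Assumption 2.** Each $f_i$ is twice continuously differentiable with $0\prec\nabla^2f_i\preceq\gamma I$. The sum $\sum_if_i$ has a minimizer $\bar x^*$, and we write $x^*=\mathbf 1\otimes\bar x^*$.

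The costs (1) satisfy Assumption 2 for some $\gamma$ whenever every agent has data and both labels occur in the network. Ref. [1] bounds $H$ in the infinity norm, which dominates the spectral norm. Our examples respect both bounds.

Call $M$ *spectrally stable* if zero has algebraic multiplicity $m$ and all other eigenvalues have negative real parts. Let $\alpha^*(n,\lambda,\gamma)$ be the supremum of those $\bar\alpha$ for which $M$ is spectrally stable whenever $0<\alpha<\bar\alpha$ and Assumptions 1–2 hold. We prove
$$2^{-51}\frac{\lambda}{\gamma n^{3/2}}\le\alpha^*(n,\lambda,\gamma)\le5000\frac{\lambda}{\gamma n^{3/2}}.\tag{3}$$
The left inequality holds for all $n\ge2$, and the right one for all $n$ above an absolute constant. The constants are not optimized.

The dynamics (2) conserve $\sum_i(y_i-\nabla f_i(x_i))$. For convergence statements we therefore use the standard initialization
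$$\textstyle\sum_iy_i(0)=\sum_i\nabla f_i(x_i(0)).\tag{4}$$
The choice $y(0)=0$ in [1] satisfies (4) only if the initial gradients sum to zero.

## IV. Auxiliary Results: A Resolvent Inequality

The idea is as follows. An accurate approximate eigenvector acts as a clock for the random walk. The walk must revisit nodes, and it can do so only near multiples of the clock's period. This concentrates $\operatorname{tr}e^{-tL}$ on a small set of times, which the gap forbids.

**Theorem 1.** Let $L$ be the Laplacian of a WB-digraph with gap at least $\lambda$, with no bound on the weights. For every real $\omega$ and unit vector $v\in\mathbb C^n$,
$$\omega^2\le2^{46}\,n\Big(1+\frac{|\omega|\log n}{\lambda}\Big)\|(\mathrm i\omega+L)v\|^2.\tag{5}$$

*Proof.* By conjugation, assume $\omega>0$. Put $e=(\mathrm i\omega+L)v$ and $\epsilon=\|e\|$, which is positive by the gap. Define
$$\eta=2^{-11},\quad\tau=\frac{\eta^2}{64\epsilon},\quad\Delta=\frac{512\pi^2\epsilon}{\omega^2},\quad t_*=\frac\pi\omega+\frac{\log n}\lambda,\quad J=\Big\lceil\frac{\omega t_*}\pi\Big\rceil.$$
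Since $J\le2(1+\omega\log n/\lambda)$, the inequality $16nJ\Delta>\tau$ implies (5). Suppose instead that
$$16nJ\Delta\le\tau.\tag{6}$$

*Step 1: The clock.* Let $X_t$ be the Markov chain with jump rates $w_{ij}$, and let $\mathbb E_i$ denote expectation from node $i$. Put $\mathbb E=\sum_i\mathbb E_i$. This is integration against a stationary measure of total mass $n$.

Set $Z_t=e^{-\mathrm i\omega t}v(X_t)$. By Dynkin's formula,
$$Y_t=Z_t-Z_0+\int_0^te^{-\mathrm i\omega u}e(X_u)\,du$$
is a martingale. Summing its squared jumps and using Lemma 1,
$$\mathbb E|Y_t|^2=t\sum_{i,j}w_{ij}|v_i-v_j|^2=2t\operatorname{Re}v^*e\le2t\epsilon.$$
By Doob's inequality, the $L^2(\mathbb E)$ norm of $\sup_{u\le t}|Z_u-Z_0|$ is at most $2\sqrt{2t\epsilon}+t\epsilon$. Stationarity then gives
$$\mathbb E\sup_{0\le u\le t}|Z_{a+u}-Z_a|^2\le16\epsilon t\qquad(a\ge0,\ 0\le t\le1/\epsilon).\tag{7}$$

Define the probability measure $\mathbb Q(\mathcal A)=\mathbb E[|Z_0|^21_{\mathcal A}]$. For any nonnegative variable $\Xi$ and any $\kappa>0$,
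$$\mathbb Q(\Xi\ge\kappa|Z_0|)\le\kappa^{-2}\,\mathbb E\,\Xi^2.\tag{8}$$
Let $\mathcal A$ be the event that $Z_0\ne0$ and $\sup_{t\le\tau}|Z_t-Z_0|\le\eta|Z_0|$. By (7)–(8), $\mathbb Q(\mathcal A)\ge3/4$.

On $\mathcal A$, suppose that $X_a=X_{a+t}$ with $0\le a\le a+t\le\tau$. Then $|Z_{a+t}-Z_a|=|Z_a|\,|e^{\mathrm i\omega t}-1|$ and $|Z_a|\ge|Z_0|/2$. Hence
$$\frac{|Z_0|}\pi\operatorname{dist}(\omega t,2\pi\mathbb Z)\le|Z_{a+t}-Z_a|\le2\eta|Z_0|.\tag{9}$$

*Step 2: Returns within half a period are mostly immediate.* Call $a\in[0,\tau]$ *sticky* if $X_{a+t}=X_a$ for some $t\in[\Delta,\pi/\omega]$ with $a+t\le\tau$. Suppose this happens on $\mathcal A$ with $2^k\Delta\le t<2^{k+1}\Delta$. Then $2^{k+1}\Delta\le2\tau\le1/\epsilon$, and (9) gives
$$\sup_{u\le2^{k+1}\Delta}|Z_{a+u}-Z_a|\ge|Z_0|\,\omega2^k\Delta/\pi.$$
By (7)–(8), for each fixed $a$,
$$\mathbb Q(\mathcal A,\ a\text{ is sticky})\le\sum_{k\ge0}\frac{16\epsilon\,2^{k+1}\Delta\,\pi^2}{\omega^24^k\Delta^2}=\frac18.$$
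Let $\mathcal B\subset\mathcal A$ be the event that, in addition, the sticky times have measure at most $\tau/2$. Fubini's theorem and Markov's inequality give $\mathbb Q(\mathcal B)\ge3/4-1/4=1/2$.

*Step 3: There are many late returns.* Fix a path in $\mathcal B$, and let $r$ be the number of nodes it visits during $[0,\tau]$. Each of these nodes has $|v_i|\ge|Z_0|/2$, so $r\le\min\{n,4/|Z_0|^2\}$.

Let $\mathcal T_i$ be the set of non-sticky times in $[0,\tau]$ spent at node $i$. By Cauchy–Schwarz, the pairs $a<a'$ lying in a common $\mathcal T_i$ have area
$$\tfrac12\sum_i|\mathcal T_i|^2\ge\frac{\tau^2}{8r}.$$

Two points of $\mathcal T_i$ within distance $\pi/\omega$ are less than $\Delta$ apart, since otherwise the earlier one would be sticky. So an interval of length $t_*$ meets $\mathcal T_i$ in measure at most $J\Delta$. By (6), the pairs with $a'-a\le t_*$ have area at most $\tau J\Delta\le\tau^2/(16r)$.

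The remaining pairs have area at least $\tau^2/(16r)\ge\tau^2|Z_0|^2/64$. By (9), their lags $a'-a$ lie in
$$\Lambda=\{t\in(t_*,\tau]:\operatorname{dist}(\omega t,2\pi\mathbb Z)\le2\pi\eta\}.$$

*Step 4: The gap excludes these returns.* We have $\mathbb E\,1_{\{X_a=X_{a+t}\}}=\operatorname{tr}e^{-tL}$. For $t\ge t_*$, this trace is at most $1+(n-1)e^{-\lambda t}\le2$. Applying $\mathbb E$ to the area bound of Step 3 gives
$$\frac{\tau^2}{128}\le\frac{\tau^2}{64}\mathbb Q(\mathcal B)\le\tau\int_\Lambda\operatorname{tr}e^{-tL}\,dt\le2\tau|\Lambda|.$$
The set $\Lambda$ is covered by intervals of length $4\pi\eta/\omega$ centered at $2\pi k/\omega$, for $1\le k\le\omega\tau/\pi$. Thus $|\Lambda|\le4\eta\tau$. This gives $1/128\le8\eta=1/256$, a contradiction. ∎

We next extend the estimate off the imaginary axis. Define
$$\mathcal D=\{s\in\mathbb C:|s+2|\ge2\},\qquad K=\min\{2^{51}n^{3/2}/\lambda,\ 26(n/\lambda)^{3/2}\}.$$
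The region $\mathcal D$ contains the closed right half-plane.

**Lemma 3.** Under Assumption 1, for $L\in\{L_W,L_A\}$ and $s\in\mathcal D$, the inverse $R_L(s)$ exists and $|s|\,\|R_L(s)\|^2\le K$.

*Proof.* Write $s=\sigma+\mathrm i\omega$ and $r=\|R_L(\mathrm i\omega)\|$. Use Lemma 2 if $|\omega|\le\lambda/\sqrt n$. Otherwise use Theorem 1 and $\log n\le\sqrt n$. In both cases
$$|\omega|r^2\le2^{47}n^{3/2}/\lambda.$$

Take a unit vector $v\perp\mathbf 1$ and put $\epsilon=\|(s+L)v\|$. Lemma 1 gives $\sigma\le\epsilon$ and $|1+s|\le1+\epsilon$. On $\mathcal D$ we have $|s|^2\ge-4\sigma$, hence $|1+s|^2\ge1-2\sigma$. Therefore $-\sigma\le\min\{\epsilon+\epsilon^2/2,\ 2+\epsilon\}\le2\epsilon$.

It follows that $|\sigma|\le2\epsilon$ and $1/r\le\|(\mathrm i\omega+L)v\|\le3\epsilon$. In particular $\epsilon>0$, and
$$|s|/\epsilon^2\le9|\omega|r^2+6r\le2^{51}n^{3/2}/\lambda.$$
For the second bound, note that $|s|^2=|1+s|^2-1-2\sigma\le\epsilon^2+6\epsilon$ and $1/\epsilon\le3\sqrt2\,n/\lambda$. Hence
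$$|s|/\epsilon^2\le\epsilon^{-1}+\sqrt6\,\epsilon^{-3/2}\le26(n/\lambda)^{3/2}.\qquad∎$$

**Remark 1.** The second term in $K$ has the better constant, and it has the sharp order when $\lambda$ is bounded below. The sharp dependence on $\lambda$ comes from Theorem 1.

## V. Proof of Stability and Convergence

Subscripts $\parallel$ and $\perp$ denote projection onto the consensus subspace and its orthogonal complement.

**Theorem 2.** Let Assumptions 1–2 hold, and let $0<\alpha<1/(\gamma K)$. At every state, zero is an eigenvalue of $M$ of algebraic multiplicity $m$. All other eigenvalues satisfy $|s+2|<2$. In particular, the left inequality in (3) holds.

*Proof.* Suppose that $s\in\mathcal D\setminus\{0\}$ is an eigenvalue with eigenvector $(x,y)$. With $g=Hx$, the eigenvalue equations are
$$(s+L_W)x=-\alpha y,\qquad(s+L_A)y=sg.\tag{10}$$
Hence
$$x=-\frac\alpha s\,g_\parallel-\alpha s\,R_{L_W}(s)R_{L_A}(s)\,g_\perp.$$
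On $\mathcal D\setminus\{0\}$ we have $\operatorname{Re}(1/s)\ge-1/4$. Lemma 3 therefore gives
$$\frac{\|g\|^2}\gamma\le\operatorname{Re}g^*x\le\frac\alpha4\|g_\parallel\|^2+\alpha K\|g_\perp\|^2\le\alpha K\|g\|^2.$$
Thus $g=0$, and then $x=y=0$, a contradiction.

The range of $M$ lies in the subspace $\{\sum_iy_i=\sum_iH_ix_i\}$, which has codimension $m$. It remains to show that $M$ is injective on this subspace. If $M(x,y)=0$, then $L_Wx=-\alpha y$ and $L_Ay=0$. So $y$ is a consensus vector orthogonal to the consensus subspace, and $y=0$. Then $x=\mathbf 1\otimes\bar x$ with $\sum_iH_i\bar x=0$, which forces $x=0$. ∎

**Remark 2.** Ref. [1] asks for which sampling periods $T$ the Euler matrix $I+TM$ stays stable. Under the hypotheses of Theorem 2, any $0<T\le1/2$ works: apart from the $m$ eigenvalues at one, its spectrum lies in the open unit disk.

Since $M$ is non-normal and varies in time, its eigenvalues alone do not imply convergence. We therefore give a separate argument.

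**Theorem 3.** Let Assumption 2 and (4) hold, and let $0<\alpha<1/(\gamma K)$. On any fixed network satisfying Assumption 1, the solution of (2) converges exponentially to $(x^*,0)$. The same holds when the network switches among such networks, provided that each is held for at least a finite dwell time $\tau_D$. Here $\tau_D$ depends only on $n,\lambda,\alpha,\gamma$, the costs, and the initial state.

*Proof.* First fix the network. Put $e=x-x^*$, $g=\nabla F(x)-\nabla F(x^*)$, $z=y-g$, and $u=(e,z)$. By (4), $z_\parallel=0$ at all times, and
$$\dot e_\parallel=-\alpha g_\parallel,\qquad\dot e_\perp=-L_We_\perp-\alpha(z+g_\perp),\qquad\dot z=-L_A(z+g_\perp).$$
The right-hand sides are globally Lipschitz in $u$, so solutions exist for all time.

The last two equations form an exponentially stable linear system with input $g_\perp$. Its stability constants are uniform, because the balanced Laplacians with degrees at most one and gap at least $\lambda$ form a compact set. Its transfer function to $e_\perp$ is $-\alpha sR_{L_W}(s)R_{L_A}(s)$.

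Let $\|\cdot\|_t$ denote the $L^2[0,t]$ norm. Lemma 3, Parseval's identity, and causality give
$$\|e_\perp\|_t\le\alpha K\|g\|_t+\Gamma_0\|u(0)\|.$$
Here and below, $\Gamma_0$ and $\Gamma\ge1$ depend only on $n,\lambda,\alpha,\gamma$. Convexity and smoothness give $e^\top g\ge\|g\|^2/\gamma$. Integrating this and using $\dot e_\parallel=-\alpha g_\parallel$,
$$\Big(\frac1\gamma-\alpha K\Big)\|g\|_t^2+\frac{\|e_\parallel(t)\|^2}{2\alpha}\le\frac{\|e_\parallel(0)\|^2}{2\alpha}+\Gamma_0\|u(0)\|\,\|g\|_t.$$
This bounds $\|g\|_t$ and $\|e_\parallel(t)\|$ by multiples of $\|u(0)\|$. Inserting the bound on $g$ into the stable linear system gives
$$\|u(t)\|\le\Gamma\|u(0)\|,\qquad\|g\|_t^2+\|z\|_t^2\le\Gamma^2\|u(0)\|^2.\tag{11}$$

Consider initial states with $\|u(0)\|\le\varrho$. On the ball of radius $\Gamma\varrho$ about $x^*$, we have $H\succeq\kappa I$ for some $\kappa\in(0,1]$. Thus $\|g\|\ge\kappa\|e\|$ along the trajectory. Applying the first bound in (11) from every earlier time, and then the second bound,
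$$t\|u(t)\|^2\le\Gamma^2\|u\|_t^2\le\Gamma^4\kappa^{-2}\|u(0)\|^2.$$
So $\|u\|$ is at least halved over any interval of length at least $\tau_D=4\Gamma^4/\kappa^2$ on which the network is constant.

The state $u$ is continuous at switches, and its definition does not involve the network. Split the time axis into constant-network intervals with lengths in $[\tau_D,2\tau_D)$. Iterating the halving, with (11) inside each interval, proves both claims. ∎

## VI. Lower Bound: An Unstable D-SVM Example

The network contains two long parallel routes with feedback links of opposite signs. These contributions cancel in the Laplacian spectrum. Different curvatures on the two routes break the cancellation.

Let $n\ge16$, $\ell=\lfloor n/8\rfloor$, and $c=1-1/\ell$. Put $n_k=n-4(\ell-k)$ for $0\le k\le\ell$, and $n_{-1}=0$. Split the agents into classes $\mathcal C_k=\{n_{k-1}+1,\dots,n_k\}$, so that $\mathcal C_1,\dots,\mathcal C_\ell$ have four agents each.

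Let $u_k(x)$ be the mean of $x_1,\dots,x_{n_k}$, and set $u_{\ell+1}=u_\ell$. Define the matrix $B$ by
$$(Bx)_i=\frac{n_ku_{k+1}(x)-n_{k-1}u_k(x)}{|\mathcal C_k|},\qquad i\in\mathcal C_k.$$

In $\mathbb R^4$, put
$$p=(1,-1,0,0)^\top,\quad q=(0,0,1,-1)^\top,\quad\Pi=I-\tfrac14\mathbf 1\mathbf 1^\top,\quad U=\tfrac12(p+q)(p-q)^\top.$$
Let $S$ be the $\ell\times\ell$ shift with $S_{k,k+1}=1$, and let $e_\ell$ be the last coordinate vector of $\mathbb R^\ell$. For $b\in\mathbb R^\ell$, define
$$E=cS\otimes\Pi+e_\ell b^\top\otimes U$$
on $\mathcal C_1\cup\dots\cup\mathcal C_\ell$, and extend it by zero.

**Lemma 4.** If $\max_k|b_k|\le2/n$, then $P=B+E$ is doubly stochastic with eigenvalues $1,0,\dots,0$.

*Proof.* The rows of $B$ in $\mathcal C_0$ compute $u_1$. The rows in $\mathcal C_\ell$ have all entries equal to $1/n$. A row in $\mathcal C_k$, $1\le k<\ell$, has entries

- $n_k/(4n_{k+1})$ on $\mathcal C_{k+1}$,
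- $\frac14(n_k/n_{k+1}-n_{k-1}/n_k)>0$ on the first $n_k$ agents,
- zero elsewhere.

Telescoping gives $u_k(Bx)=u_{k+1}(x)$. Hence $B$ is doubly stochastic and $B^{\ell+1}=\mathbf 1\mathbf 1^\top/n$.

The matrix $E$ has zero row and column sums. For $1\le k<\ell$, the $(k,k+1)$ block of $P$ is $cI+\frac14(n_k/n_{k+1}-c)\mathbf 1\mathbf 1^\top$. This is nonnegative because $n_{k+1}\ge4\ell$. For $1\le k\le\ell$, the entries of the $(\ell,k)$ block are $1/n\pm b_k/2\ge0$. The other blocks are those of $B$. So $P$ is doubly stochastic.

Vectors in the range of $B$ are constant on classes, and vectors in the range of $E$ sum to zero on classes. Thus $EB=BE=0$. Moreover, $\Pi U=U\Pi=U$, $U^2=0$, and $S^\ell=0$, so $E^{2\ell}=0$. Therefore $P^{2\ell}=\mathbf 1\mathbf 1^\top/n$. ∎

We now choose the feedback weights $b$. For $z\ne0$, let $v(z)=(z^\ell,z^{\ell-1},\dots,z)^\top$.

**Lemma 5.** For all sufficiently large $n$, there exist $0<\beta\le5000n^{-3/2}$, complex numbers $s,\rho$ with $\operatorname{Re}s>0$ and $\rho^2=-\beta s$, and a real vector $b$ with $\max_k|b_k|\le2/n$, such that
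$$b^\top v(z_0)=c,\qquad b^\top v(z_\pm)=0,\qquad\text{where}\quad z_0=\frac c{1+s-\rho},\quad z_\pm=\frac c{1+s\mp\rho/2}.$$

*Proof.* Put $\delta=20/\ell$, $\beta=2\delta^{3/2}$, and $k=\lfloor\ell/5\rfloor$. As $n\to\infty$, we have $n^{3/2}\beta\to2\cdot160^{3/2}<5000$ and $n/k\to40$.

First take $s=\mathrm i\sqrt\delta$ and $\rho=\delta(1-\mathrm i)$, so that $\rho^2=-\beta s$. Direct expansion gives
$$|1+s\mp\rho/2|>1,\qquad|1+s-\rho|^2=1-\delta+O(\delta^{3/2}).$$
Thus $k\log|z_0|\to9/5$, and $\vartheta=\arg z_0\sim-\sqrt\delta$. Since $e^{9/5}>6$, for large $n$ we have
$$|z_\pm|<1,\qquad|z_0|^k>6,\qquad k|\sin\vartheta|>2,\qquad n\le50k.$$
Now add a small positive real part to $s$, keeping $\beta$ fixed and varying $\rho$ continuously. These inequalities persist.

The real polynomial
$$Q(z)=\prod_\pm(z^k-z_\pm^k)(z^k-\bar z_\pm^{\,k})$$
vanishes at $z_\pm$. It has degree four in $z^k$, its coefficients have modulus at most $6$, and $|Q(z_0)|\ge5^4=625$.

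Consider the convex set $\{\sum_{j=1}^kd_jz_0^j:d_j\in[-1,1]\}\subset\mathbb C$. Its support function in direction $\varphi$ is at least
$$\sum_{j=1}^k\cos^2(j\vartheta-\varphi)\ge\frac k2-\frac1{2|\sin\vartheta|}\ge\frac k4.$$
So this set contains the disk of radius $k/4$ about zero. Hence there are real $d_j$ with $|d_j|\le4/(625k)$ and $\sum_jd_jz_0^j=c/Q(z_0)$.

Define $b$ by $b^\top v(z)=Q(z)\sum_{j=1}^kd_jz^j$, which has degree at most $5k\le\ell$. The exponents in this product are distinct. Each coefficient therefore has modulus at most $24/(625k)\le2/n$. ∎

With this $b$, take $w_{ij}=\lambda P_{ij}$ for $i\ne j$ and $A=W$. Then $L_W=L_A=L=\lambda(I-P)$. By Lemma 4, Assumption 1 holds and every nonzero eigenvalue of $L$ equals $\lambda$. Let $\mathcal S$ consist of the first two agents of each of $\mathcal C_1,\dots,\mathcal C_\ell$.

**Theorem 4.** Let $n$ be as in Lemma 5, $0<\lambda<1$, and $m=1$. On this network, let $H_i=h$ for $i\in\mathcal S$ and $H_i=h/4$ otherwise. If $\alpha h=\beta\lambda$, then $M$ has the eigenvalue $\lambda s$, whose real part is positive.

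*Proof.* Write $[\xi,\zeta]=\xi\otimes p+\zeta\otimes q$, extended by zero on $\mathcal C_0$. The matrix $B$ annihilates these vectors, and $Up=-Uq=p+q$. Hence
$$P[\xi,\zeta]=\big[\,cS\xi+b^\top(\xi-\zeta)e_\ell,\ \ cS\zeta+b^\top(\xi-\zeta)e_\ell\,\big].$$
Also,
$$(1+s-cS)v(z)=(1+s-c/z)v(z)+ce_\ell.$$

Abbreviate $v_0=v(z_0)$ and $v_\pm=v(z_\pm)$. For real $t$, set $x_t=[v_0,\ tv_++(1-t)v_-]$. By Lemma 5, $b^\top(\xi-\zeta)=c$ for each $x_t$. The terms in $e_\ell$ cancel, leaving
$$(1+s-P)x_t=\rho\big[v_0,\ \tfrac t2v_+-\tfrac{1-t}2v_-\big].$$
In particular,
$$(1+s-P)x_{3/2}=\rho\,x_{3/4},\qquad(1+s-P)x_{3/4}=\frac\rho h\,Hx_{3/2}.$$
So the nonzero vector $x=x_{3/2}$ satisfies
$$(\lambda s+L)^2x=\frac{\lambda^2\rho^2}hHx=-\alpha(\lambda s)Hx.$$
Taking $y=-(\lambda s+L)x/\alpha$ solves (10) with eigenvalue $\lambda s$. ∎

**Corollary 1.** On the network of Theorem 4, the following hold.

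1. For every $m$, $\gamma>0$, and $\alpha\ge5000\lambda/(\gamma n^{3/2})$, there are quadratic costs satisfying Assumption 2 for which $M$ is not spectrally stable. With $y(0)=\nabla F(x(0))$, the state of (2) grows exponentially for almost every $x(0)$. In particular, the right inequality in (3) holds.
2. For every $\gamma\ge4$ and $\alpha\ge10^4\lambda/(\gamma n^{3/2})$, there is a separable D-SVM instance (1) with $m=2$, satisfying Assumption 2, whose optimal equilibrium is unstable. It remains unstable among the states satisfying (4).

*Proof.* Put $h=\beta\lambda/\alpha$. Let $h_i=h$ for $i\in\mathcal S$ and $h_i=h/4$ otherwise.

For part 1, $h\le\gamma$. Take $f_i(x)=h_i\|x\|^2/2$ and apply Theorem 4 in each coordinate. Let $(\phi_1,\phi_2)$ be a left eigenvector of $M$ for $\lambda s$. Then
$$\phi_1^\top x(t)+\phi_2^\top y(t)=e^{\lambda st}(\phi_1+H\phi_2)^\top x(0).$$
The eigenvector equation includes $-(\phi_1+H\phi_2)^\top L=\lambda s\,\phi_1^\top$. So $\phi_1+H\phi_2=0$ would force $\phi_1=\phi_2=0$. The growing mode is therefore excited unless $x(0)$ lies in a proper subspace.

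For part 2, $h\le\gamma/2$. Give agent $i$ exactly $N_i$ copies of the two samples $(\chi,l)=(1,1)$ and $(-1,-1)$, where $N_i=4$ on $\mathcal S$ and $N_i=1$ elsewhere. Set $C=2n/\sum_iN_i$ and $\mu=h/(2C)$. Then
$$f_i(\theta,\nu)=\theta^2+CN_i\big[\psi_\mu(1-\theta-\nu)+\psi_\mu(1-\theta+\nu)\big].$$
Since $\psi_\mu'(0)=1/2$, the global minimizer is $(\theta,\nu)=(1,0)$. Since $0<\psi_\mu''\le\psi_\mu''(0)=\mu/4$, every Hessian is positive definite with infinity norm at most $2+h\le\gamma$. At the minimizer, $H_i=\operatorname{diag}(2+h_i,h_i)$.

The linearization of (2) at $(x^*,0)$ is $M$, and its bias coordinates form the matrix of Theorem 4. The unstable eigenvector lies in the range of $M$, so it is tangent to the invariant manifold defined by (4). Lyapunov's linearization theorem completes the proof. ∎

**Remark 3.** The complete graph with weights $\lambda/n$ has the same Laplacian spectrum as this network. On that graph, with $A=W$, Eq. (10) gives
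$$s^2\|x\|^2+s\,x^*(2L+\alpha H)x+\|Lx\|^2=0.$$
So all nonzero eigenvalues of $M$ have negative real parts for every $\alpha>0$. Thus even the entire Laplacian spectrum, together with $\gamma$, cannot certify a better order than (3). For large $n$, the example also lies inside the range $\alpha<\lambda/\gamma$ of [2].

## VII. Conclusion and Future Research

Under Assumptions 1–2 and for large $n$, the worst-case stepsize limit for spectral stability of the dynamics in [1] is $\Theta(\lambda/(\gamma n^{3/2}))$. Stepsizes of this order also give convergence on fixed and sufficiently slowly switching networks under (4). A constant-factor increase can destabilize an SVM instance on a fixed network.

We have not determined the best constants in (3), the shortest dwell time in Theorem 3, or whether the logarithm in Theorem 1 is necessary.
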